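\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cQ}{{\mathsf Q}}
\newcommand{\cR}{{\mathsf R}}
\newcommand{\ee}{{\rm e}}

\begin{document}
\title{A Short Proof of Bayesian Differential Privacy
for Linear Systems with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian differential privacy asks that two inputs drawn independently from
a prior be, with a prescribed probability, hard to tell apart from the
published output. Sugiura, Ito, and Kashima gave a condition under which
Gaussian noise provides this guarantee for a linear dynamical system. Their
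proof imports a tail estimate for fixed $\varepsilon$ and then inverts it.
In this note, we fix $\delta$ instead. Discarding a half-space of
probability $\delta$ leaves a quadratic bound on the privacy loss of every
input pair, and the theorem follows by substitution. The proof is
self-contained, keeps the original constants, and gives the guarantee for
all output sets simultaneously.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Signals published by a networked control system can disclose the private
inputs that drive it. Differential privacy \cite{DMNS} measures how well
added noise prevents such disclosure. It was brought to dynamical systems
in \cite{LP}, and related to input observability under correlated noise in
\cite{KC}. These guarantees concern inputs within a fixed distance of each
other. Guarantees based on a distribution of the data have been studied for
static databases \cite{HRW,RA,TF}, and Sugiura, Ito, and Kashima \cite{SIK}
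formulated one for linear systems. Their main result
\cite[Theorem~7]{SIK} specifies how much Gaussian noise suffices when the
prior is Gaussian.

The proof of that result is spread over several papers. Its central estimate
is referred to the proof of \cite[Theorem~2.6]{KC}, which refers in turn to
the proof of \cite[Theorem~3]{LP}. There, one fixes $\varepsilon$, computes
the probability that a likelihood ratio exceeds $\ee^{\varepsilon}$, and
determines when this probability is at most $\delta$. The last calculation
is left to the reader in \cite{LP} and is written out in \cite[Lemma~3]{V}.

In this note, we choose the exceptional set by its probability $\delta$ and
read off $\varepsilon$ afterwards. There is then no tail formula to derive
or to invert. The whole argument is contained in the proofs of
Lemma~\ref{lem:pair} and Theorem~\ref{thm:main}, which use no result from
the privacy literature. Section~\ref{sec:pair} treats a fixed pair of
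inputs. Section~\ref{sec:bayes} proves the theorem and says which steps are
removed and which are inherited from earlier work.
Section~\ref{sec:conclusion} concludes.

\paragraph*{Notations}
We write $|x|$ for the Euclidean norm, $\lambda_{\max}$ for the largest
eigenvalue, and $M^{1/2}$ for the symmetric positive square root of
$M\succ0$. By convention, $0^{-1/2}=\infty$. The Gaussian law with mean
$\mu$ and covariance $M$ is $\cN(\mu,M)$, and
$\varphi(z)\propto\ee^{-|z|^2/2}$ is the density of $\cN(0,I)$. The
probability that a standard normal variable exceeds $t$ is $\cQ(t)$.
Throughout, $\varepsilon>0$, $0<\delta<1/2$, and
\begin{align*}
\kappa\coloneqq\cQ^{-1}(\delta)>0,\quad
\cR=\cR(\varepsilon,\delta)\coloneqq
\frac{\kappa+\sqrt{\kappa^2+2\varepsilon}}{2\varepsilon}.
\end{align*}
Expanding $(2\varepsilon\cR-\kappa)^2=\kappa^2+2\varepsilon$ gives
\begin{align}
\frac{\kappa}{\cR}+\frac{1}{2\cR^2}=\varepsilon. \label{eq:R}
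\end{align}

\section{Differential privacy for a fixed pair of inputs}\label{sec:pair}
We first describe the mechanism and bound its privacy loss without any
prior. The system is
\begin{align*}
\left\{\begin{array}{l}
x(t+1)=Ax(t)+Bu(t),\quad x(0)=0,\\
y(t)=Cx(t)+Du(t),
\end{array}\right.
\end{align*}
with private input $u(t)\in\bR^m$ and output $y(t)\in\bR^q$. Fix a horizon
$T\ge0$ and stack $u(0),\dots,u(T)$ into $U_T\in\bR^{(T+1)m}$. The stacked
output is $N_TU_T$, where the $(i,j)$ block of $N_T$ is $CA^{i-j-1}B$ for
$i>j$, $D$ for $i=j$, and zero for $i<j$. The \emph{Gaussian mechanism}
publishes
\begin{align}
N_TU_T+W_T,\quad W_T\sim\cN(\mu_w,\Sigma_w),\quad\Sigma_w\succ0,
\label{eq:mech}
\end{align}
where the noise is independent of the inputs. No rank or stability
assumption is made.

The following inequality is the Gaussian bound of \cite{LP,KC}, written
with $\varepsilon$ as a function of the input pair. In this form it can be
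proved directly.

\begin{lem}\label{lem:pair}
For fixed $U,U'\in\bR^{(T+1)m}$, put
$a\coloneqq\Sigma_w^{-1/2}N_T(U-U')$. Then every Borel set
$\cS\subset\bR^{(T+1)q}$ satisfies
\begin{align}
&\bP[N_TU+W_T\in\cS]\nonumber\\
&\quad\le\ee^{\kappa|a|+|a|^2/2}\,\bP[N_TU'+W_T\in\cS]+\delta.
\label{eq:pair}
\end{align}
\end{lem}
\begin{proof}
Let $Z\coloneqq\Sigma_w^{-1/2}(W_T-\mu_w)\sim\cN(0,I)$ and
$E\coloneqq\Sigma_w^{-1/2}(\cS-N_TU'-\mu_w)$. The two probabilities in
\eqref{eq:pair} are $\bP[Z+a\in E]$ and $\bP[Z\in E]$. Since $a^\top Z$ is
distributed as $|a|$ times a standard normal variable,
$\bP[a^\top Z>\kappa|a|]\le\delta$. Wherever $a^\top z\le\kappa|a|$,
\begin{align*}
\varphi(z)=\ee^{a^\top z+|a|^2/2}\varphi(z+a)
\le\ee^{\kappa|a|+|a|^2/2}\varphi(z+a).
\end{align*}
Hence
\begin{align*}
\bP[Z+a\in E]\le\delta+\ee^{\kappa|a|+|a|^2/2}\int_{E-a}\varphi(z+a)\,dz,
\end{align*}
and the integral equals $\bP[Z\in E]$.
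\end{proof}

\section{Bayesian differential privacy under a Gaussian prior}
\label{sec:bayes}

\subsection{Formulation}
We now let the two inputs be random.

\begin{dfn}[{\cite[Definition~6]{SIK}}]\label{def:BDP}
Let $U_T,U'_T$ be independent samples from a prior $\bP_{U_T}$, and let
$0\le\gamma\le1$. The mechanism \eqref{eq:mech} is
\emph{$(\bP_{U_T},\gamma,\varepsilon,\delta)$-Bayesian differentially
private} at time $T$ if, for each Borel set $\cS$, the inequality
\begin{align}
&\bP[N_TU_T+W_T\in\cS\mid U_T]\nonumber\\
&\quad\le\ee^{\varepsilon}\,\bP[N_TU'_T+W_T\in\cS\mid U'_T]+\delta
\label{eq:BDP}
\end{align}
holds with probability at least $\gamma$ over $(U_T,U'_T)$.
\end{dfn}

Because the noise is independent of the inputs, the probabilities in
\eqref{eq:BDP} are those in \eqref{eq:pair}, evaluated at
$(U,U')=(U_T,U'_T)$.

\subsection{Sufficient condition on the noise covariance}
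Let $\chi^2_{(T+1)m}$ be the squared norm of a standard Gaussian vector in
$\bR^{(T+1)m}$, and define $c(\gamma,T)\in[0,\infty]$ by
\begin{align}
\bP\bigl[\chi^2_{(T+1)m}\le c(\gamma,T)^2/2\bigr]=\gamma. \label{eq:c}
\end{align}
For $0<\gamma<1$ this is the constant of \cite{SIK}. At the endpoints,
where no positive finite solution exists, it gives $c(0,T)=0$ and
$c(1,T)=\infty$.

\begin{thm}[{\cite[Theorem~7]{SIK}}]\label{thm:main}
Let $\bP_{U_T}=\cN(0,\Sigma)$ with $\Sigma\succ0$, and set
$\cO\coloneqq\Sigma^{1/2}N_T^\top\Sigma_w^{-1}N_T\Sigma^{1/2}$. Let
$0\le\gamma\le1$, $\varepsilon>0$, and $0<\delta<1/2$. If
\begin{align}
\lambda_{\max}^{-1/2}(\cO)\ge c(\gamma,T)\,\cR(\varepsilon,\delta),
\label{eq:cond}
\end{align}
then the mechanism \eqref{eq:mech} is
$(\bP_{U_T},\gamma,\varepsilon,\delta)$-Bayesian differentially private at
time $T$.
\end{thm}
\begin{proof}
The vector $G\coloneqq\Sigma^{-1/2}(U_T-U'_T)$ has law $\cN(0,2I)$, so by
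\eqref{eq:c} the event $|G|\le c(\gamma,T)$ has probability $\gamma$. On
this event, \eqref{eq:cond} shows that $a=\Sigma_w^{-1/2}N_T(U_T-U'_T)$
satisfies
\begin{align*}
|a|^2=G^\top\cO G\le\lambda_{\max}(\cO)|G|^2\le1/\cR^2.
\end{align*}
(For $\gamma=1$ this holds because \eqref{eq:cond} forces $\cO=0$.) Thus
$\kappa|a|+|a|^2/2\le\varepsilon$ by \eqref{eq:R}, and
Lemma~\ref{lem:pair} gives \eqref{eq:BDP} for every $\cS$.
\end{proof}

\begin{rem}
Definition~\ref{def:BDP} allows the favorable input pairs to depend on
$\cS$. Read literally, it is automatic for $\gamma\le1/2$: the two
conditional probabilities in \eqref{eq:BDP} are independent and identically
distributed, so the first is at most the second with probability at least
$1/2$. The proof above does not use this freedom. The single event
$|G|\le c(\gamma,T)$ serves all $\cS$, which is the stronger order of
quantifiers used in random differential privacy \cite{HRW,RA}. This stronger
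conclusion is also implicit in the argument of \cite{SIK}.
\end{rem}

\subsection{Comparison with earlier proofs}
Write $d=|a|$. With its references expanded, the proof in \cite{SIK} treats
the noise in three steps.
\begin{enumerate}
\item It solves for the region where the likelihood ratio exceeds
$\ee^{\varepsilon}$ and splits the integral there \cite{LP}.
\item It changes variables to evaluate the probability of that region as
$\cQ(\varepsilon/d-d/2)$. This requires $d\ne0$ or a separate convention.
\item It shows that $\cQ(\varepsilon/d-d/2)\le\delta$ is equivalent to
$1/d\ge\cR$. This is done by inverting $\cQ$, checking that its argument is
monotone, and solving for the threshold \cite[Lemma~3]{V}.
\end{enumerate}
Lemma~\ref{lem:pair} also splits the integral, but at the
$(1-\delta)$-quantile of $a^\top Z$. The region does not have to be solved
for, and its probability is known from the definition of $\kappa$. The
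function $\cQ(\varepsilon/d-d/2)$ never appears, so the third step is
replaced by substituting $|a|\le1/\cR$ into a polynomial with positive
coefficients. Nothing is divided by $d$, and pairs with the same noiseless
output are covered by the same lines.

One could also deduce Theorem~\ref{thm:main} from the exact analyses of the
Gaussian mechanism, which give a better constant than $\cR$ but take more
work. The route of \cite[Theorem~8]{BW} uses a characterization by two
privacy loss variables, two tail computations, and a monotonicity lemma. The
route of \cite{DRS} uses the Neyman--Pearson lemma and the convex duality
between trade-off functions and pairs $(\varepsilon,\delta)$.

The ingredients retained here are known. The density identity and the
removal of an exceptional set are as in \cite{LP}. The exponent in
\eqref{eq:pair} is the $(1-\delta)$-quantile of the familiar privacy loss
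distribution $\cN(d^2/2,d^2)$; see \cite{DR} and \cite[Lemma~3]{BW}.
Selecting a half-space by its probability is standard in hypothesis testing
\cite{DRS} and in Gaussian shift inequalities \cite{KL}. The eigenvalue and
$\chi^2$ estimate is that of \cite{SIK}, and passing from a likely bound on
the sensitivity to a likely privacy guarantee appears in \cite{HRW,RA}. What
this note contributes is the shorter arrangement of the proof, not a new
inequality.

\section{Conclusion}\label{sec:conclusion}
We proved the Bayesian differential privacy condition of \cite{SIK}, with
its original constants, from one identity for the Gaussian density and two
quantiles. The normal quantile $\kappa$ controls the noise, and the
constant $c=c(\gamma,T)$, given by a $\chi^2$ quantile, controls the prior.
For $\gamma<1$, condition \eqref{eq:cond} says exactly that the resulting
bound on the privacy loss,
$\kappa c\,\lambda_{\max}^{1/2}(\cO)+c^2\lambda_{\max}(\cO)/2$, is at most
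$\varepsilon$.

\end{document}
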